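# Short Proofs for a Network Centrality Maximization Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network formation game of Catalano, Castaldo, Como, and Fagnani, each node places a prescribed number of out-links so as to maximize its PageRank centrality. We give a short, self-contained proof of their classification of strict and recursive Nash equilibria when every node has two out-links. Like their result, it holds for every discount factor in $(0,1)$, provided the PageRank chain is irreducible. The proof rests on one sharp bound for the value of a link, and needs no preliminary classification of connected components. We also reprove their theorems on locality of best responses, on connectivity of equilibria, and on the game with one out-link per node. When all $n$ nodes have $d$ out-links and $d+1$ divides $n$, the same bound shows that the potential maximizers are the unions of $(d+1)$-cliques, for every discount factor. An eight-node example shows that two further statements about potential maximizers, in the arXiv version of their paper, are false.

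## 1 Introduction

The PageRank centrality [3] of a node depends in part on its own out-links. Optimal choices of out-links were studied in [1, 9], and Hopcroft and Sheldon [10] introduced a game in which all nodes choose strategically. Cominetti, Quattropani, and Scarsini [7] found potentials for a general class of such games through the Markov chain tree theorem.

Catalano, Castaldo, Como, and Fagnani [5], extending [4], study the game with prescribed out-degrees. They prove that best responses are local and deduce the connectivity structure of equilibria. Their analysis culminates in the classification of strict and recursive equilibria for out-degree two [5, Theorem 6], which is our main object. (Result numbers in [5] refer to the arXiv version.)

Their proof, the only one we know of the whole classification, uses the tree theorem, Kac's formula, and five comparison rules for hitting times. It lists the possible sink components by examining how triangles overlap. It then checks three five-node graphs node by node, and computes hitting times for sources attached to rings.

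Our proof replaces this with two observations.

- With equal out-degrees, the value of a link has an explicit upper bound $\theta$. A node that attains this bound for player $i$ links to $i$, and so do its other out-neighbors.
- With out-degree two, a source component can be pointed at any outside node $i$ by best responses. In a recursive equilibrium this forces both links of $i$ to have value $\theta$, so everything outside the source consists of triangles.

Any recursive equilibrium that is not a union of rings has a source after at most one best response, and the classification follows.

Several ingredients are borrowed. The link values, which we call scores, and the greedy best response rule are due to Hopcroft and Sheldon [10]; see the account in [2, Section 2]. Monotone paths for a closely related quantity appear in [9, Lemma 3], and a spectral form of the potential appears in [7]. From [5] we take the statements, the idea of testing recursiveness by moving along ties, and the two moves that exclude a one-node source [5, Lemma 6]. Sources are also redirected in [5], but only once the sinks have been classified. Finally, the proof of Theorem 3 bounds a logarithmic derivative and integrates it, as in the occupancy method [6, 8]. None of these results is assumed below.

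Sections 2 and 3 introduce the scores and the game. Section 4 proves [5, Theorems 1 and 2]. Section 5 proves [5, Theorem 4(i)] for every discount factor, and then [5, Theorems 5 and 6]. It ends with a counterexample to the remaining theorem statements, [5, Theorems 3 and 4(ii)], on which the classification does not depend. Section 6 concludes.

Throughout, $\mathbf 1$ is the all-one vector and $\delta^i$ is the $i$-th unit vector.

## 2 Graph-Theoretic Notions and PageRank Centrality

Let $\mathcal G$ be a directed graph without self-loops on a set $\mathcal V$ of $n$ nodes. Node $i$ has out-neighborhood $\mathcal N_i$ and out-degree $d_i\ge1$. The set of nodes that reach $i$ in at most $l$ steps is $\mathcal N_i^{-l}$, and the set of all nodes that reach $i$ is $\mathcal N_i^{-\infty}$. Both contain $i$.

A *component* is a maximal strongly connected subgraph. It is a *sink* if no link leaves it, a *source* if some link leaves it and none enters, and *isolated* if no link enters or leaves. A graph is *undirected* if all its links are reciprocated. The *ring* $R_k$, $k\ge3$, is the undirected cycle on $k$ nodes, and a *triangle* is a copy of $R_3$.

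Let $R_{ij}=1/d_i$ for $j\in\mathcal N_i$, and $R_{ij}=0$ otherwise. For a discount factor $\beta\in(0,1)$ and a probability vector $\eta$, the PageRank vector
$$\pi=(1-\beta)(I-\beta R^\top)^{-1}\eta$$
is the stationary distribution of $P=\beta R+(1-\beta)\mathbf 1\eta^\top$. As in [5], **we take $P$ to be irreducible for all graphs under consideration**, so that $\pi$ is positive. This is automatic when $\eta$ is positive.

Put $D=\det(I-\beta R)$. Then $D>0$, because $\det(I-tR)$ equals $1$ at $t=0$ and has no zero in $[0,1)$. Let $c^i$ be the $i$-th column of
$$\operatorname{adj}(I-\beta R)=D\sum_{k\ge0}\beta^kR^k .$$
The series shows that $c^i_j\ge0$, with strict inequality exactly when $j$ reaches $i$. The entries of $c^i$ are the cofactors of row $i$, so **$c^i$ does not depend on $\mathcal N_i$**.

We call $h^i_j=c^i_j/c^i_i$ the *score of $j$ for $i$*. In particular $h^i_i=1$. The rows of the identity $(I-\beta R)c^i=D\delta^i$ read
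$$h^i_j=\frac{\beta}{d_j}\sum_{k\in\mathcal N_j}h^i_k\qquad(j\ne i),\tag{1}$$
$$D=c^i_i\Big(1-\frac\beta{d_i}\sum_{k\in\mathcal N_i}h^i_k\Big),\tag{2}$$
and the definition of $\pi$ reads
$$\pi_i=(1-\beta)\,\eta^\top c^i/D.\tag{3}$$

**Lemma 1.** *From every $j$ with $h^i_j>0$ there is a path to $i$ along which the scores for $i$ strictly increase. In particular, $h^i_j\le1$ for all $j$.*

*Proof.* By (1) and $\beta<1$, a node other than $i$ with positive score has an out-neighbor with a larger score. Moving repeatedly to such a neighbor must end, and can end only at $i$. ∎

Locality is stated in [5] in terms of the expected hitting times $\tau^i_j$ of $i$ from $j$ under $P$. These are the unique solution of $\tau^i_i=0$ and $\tau^i_j=1+\sum_kP_{jk}\tau^i_k$ for $j\ne i$. Substitution, using (1), gives
$$\tau^i_j=\frac{1-h^i_j}{(1-\beta)\,\eta^\top h^i}.\tag{4}$$
Thus larger scores mean smaller hitting times.

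## 3 Centrality Maximization Network Formation Games

Fix $\mathbf d\in\{1,\dots,n-1\}^{\mathcal V}$. In the game $\Gamma(\mathcal V,\beta,\eta,\mathbf d)$, player $i$ chooses her out-neighborhood $x_i\subseteq\mathcal V\setminus\{i\}$, with $|x_i|=d_i$, and receives $\pi_i$. We identify a configuration $x=(x_i)_{i\in\mathcal V}$ with its graph. We write $\mathcal B_i(x_{-i})$ for the set of best responses of $i$ to the other players' actions. A Nash equilibrium is *strict* if every player's best response is unique.

A *step* replaces one player's action by a best response. A configuration $x$ is *recursive* if it can be reached by steps from every configuration that can be reached from $x$ by steps.

**Proposition 1.**

1. *The function $-\log D(x)$ is an exact potential for the utilities $\log\pi_i$: when player $i$ alone changes action, the two change by the same amount.*
2. *$x_i\in\mathcal B_i(x_{-i})$ if and only if $h^i_j\ge h^i_k$ for all $j\in x_i$ and $k\notin x_i\cup\{i\}$.*

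*Proof.* The numerator in (3) is positive and independent of $x_i$, which gives the first claim. Hence player $i$ minimizes $D$. By (2), she maximizes $\sum_{k\in x_i}h^i_k$, and the scores do not depend on $x_i$. ∎

Exact potentials are unique up to an additive constant. So the maximizers of the potential $-\log Z$ of [5] are the minimizers of $D$.

**Lemma 2.**

1. *Every configuration reachable from a recursive configuration, including that configuration itself, is recursive and is a Nash equilibrium.*
2. *A set of Nash equilibria that is closed under steps consists of recursive configurations. In particular, strict equilibria and potential maximizers are recursive.*

*Proof.* Recursiveness passes to reachable configurations by transitivity. Steps never increase $D$. A configuration that is not an equilibrium admits a step that decreases $D$, after which no return is possible. This proves the first claim. For the second, a step out of an equilibrium can be reversed, since the mover's old action is still a best response. ∎

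## 4 Equilibrium Analysis for General Out-Degree Profiles

### 4.1 Locality of Best Response

**Theorem 1** ([5, Theorem 1]). *For every player $i$ and every $x_{-i}$:*

1. *$\mathcal B_i(x_{-i})$ does not depend on $\eta$.*
2. *If $|\mathcal N_i^{-\infty}|>d_i$ and $x_i\in\mathcal B_i(x_{-i})$, then from every $j\in x_i$ there is a path to $i$ inside $x_i\cup\{i\}$ along which $\tau^i$ strictly decreases. In particular, $x_i\subseteq\mathcal N_i^{-d_i}\setminus\{i\}$.*
3. *If $|\mathcal N_i^{-\infty}|\le d_i$, then $x_i\in\mathcal B_i(x_{-i})$ if and only if $x_i\supseteq\mathcal N_i^{-d_i}\setminus\{i\}$.*

*Proof.* We use Proposition 1(2). The scores do not involve $\eta$, which proves the first claim.

In the second case, at least $d_i$ nodes other than $i$ have positive score, so every $j\in x_i$ does. The intermediate nodes on the path of Lemma 1 outscore $j$, and therefore lie in $x_i$. The path thus has length at most $d_i$, and $\tau^i$ decreases along it by (4).

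In the third case, fewer than $d_i$ nodes other than $i$ have positive score, and an action is optimal exactly when it contains them all. By counting the nodes of a shortest path, each of them reaches $i$ within $d_i$ steps. ∎

### 4.2 Connectivity Structure of Nash Equilibria

**Theorem 2** ([5, Theorem 2]). *Let $x$ be a Nash equilibrium.*

1. *Every component is a sink or a source.*
2. *If $x$ is recursive, at most one component is a source.*
3. *If $x$ is strict and $\max_id_i<n-1$, all components are isolated.*

*Proof.* Suppose that a link $(i,j)$ leaves a component $\mathcal K$. Then $h^i_j=0$, so Proposition 1(2) gives:

> $(*)$ Player $i$ links to every other node that reaches her, and replacing $j$ by any node outside $x_i\cup\{i\}$ is a step.

By the first half of $(*)$, every node that reaches $\mathcal K$ lies in $\mathcal K$. So $\mathcal K$ is a source, proving the first claim. By the second half, $x$ is not strict if $d_i<n-1$, proving the third.

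For the second claim, suppose that a link $(k,l)$ leaves another source, and let $i$ replace $j$ by $k$. In $x$, node $l$ reaches neither $k$ nor $i$, so it does not reach $k$ after this step either. Player $k$ now links to $l$, whose score is zero, and not to $i$, whose score is positive. This is not an equilibrium, so $x$ is not recursive by Lemma 2. ∎

## 5 Equilibrium Analysis for Homogeneous Out-Degree Profiles

From now on $\mathbf d=d\cdot\mathbf 1$. Put $q=\beta/d$ and define $\theta\in(0,1)$ by
$$\theta=q\,\big(1+(d-1)\theta\big).$$
We call a node $j\neq i$ *saturated for $i$* if $h^i_j=\theta$.

**Lemma 3.**

1. *Every $j\ne i$ has $h^i_j\le\theta$. It is saturated for $i$ if and only if it links to $i$ and all its other out-neighbors are saturated for $i$.*
2. *If every node of a set $\mathcal W\not\ni i$ links to $i$ and otherwise only to nodes of $\mathcal W$, then all nodes of $\mathcal W$ are saturated for $i$.*

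*Proof.* Let $M=\max_{j\ne i}h^i_j\le1$. Equation (1) gives $M\le q(1+(d-1)M)$, that is, $M\le\theta$. Since $\theta<1$, the sum in (1) is then at most $1+(d-1)\theta$, with equality exactly in the stated case. For the second claim, the least score $\mu$ in $\mathcal W$ satisfies $\mu\ge q(1+(d-1)\mu)$, that is, $\mu\ge\theta$. ∎

In particular, any $d$ saturated nodes form a best response.

### 5.1 Potential Maximizing Equilibria

The next result is stated in [5, Theorem 4(i)] for $\beta$ close to $1$. It is not needed for the classifications.

**Theorem 3.** *Suppose that $d+1$ divides $n$. For every $\beta\in(0,1)$, the potential maximizers of $\Gamma(\mathcal V,\beta,\eta,d\cdot\mathbf 1)$ are exactly the disjoint unions of $(d+1)$-cliques.*

*Proof.* Apply (2) and Lemma 3 with a discount factor $t\in(0,1)$, writing $\theta_t$ for the corresponding bound. They give
$$\big[(I-tR)^{-1}\big]_{ii}\le\frac1{1-t\theta_t},$$
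with equality exactly when all out-neighbors of $i$ are saturated for $i$.

If equality holds for all $i$, then by Lemma 3(1) every link is reciprocated and any two nodes with a common neighbor are adjacent. The graph is then a union of $(d+1)$-cliques. The converse follows from Lemma 3(2).

By Jacobi's formula,
$$-\frac{\mathrm d}{\mathrm dt}\log\det(I-tR)=\frac{\operatorname{tr}(I-tR)^{-1}-n}{t}\le\frac{n\theta_t}{1-t\theta_t}.$$
This is an equality for all $t$ if the graph is a union of cliques, and is strict for all $t$ otherwise. Integrate from $0$ to $\beta$. ∎

### 5.2 The Case $\mathbf d=\mathbf 1$

Let $\mathcal K_2^r$ be the family of graphs formed by disjoint $2$-cliques and $r$ extra nodes, each linking to a clique node.

**Theorem 4** ([5, Theorem 5]). *In $\Gamma(\mathcal V,\beta,\eta,\mathbf 1)$, the Nash equilibria are the configurations in $\bigcup_{r\ge0}\mathcal K_2^r$. The strict ones are those in $\mathcal K_2^0$, and the recursive ones are those in $\mathcal K_2^0\cup\mathcal K_2^1$.*

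*Proof.* The nodes saturated for $i$ are her in-neighbors. They are her best responses if she has any; otherwise all her actions are optimal. So $x$ is an equilibrium exactly when every node with an in-link lies in a $2$-clique, and it is strict exactly when there is no extra node.

Extra nodes are sources, so a recursive equilibrium has $r\le1$ by Theorem 2. When $r=1$, a nontrivial step either redirects the extra node or makes its target link back to it. Both preserve $\mathcal K_2^1$, so Lemma 2(2) applies. ∎

### 5.3 The Case $\mathbf d=2\cdot\mathbf 1$

A *wing at $i$* is a pair $\{a,b\}$ with $x_a=\{i,b\}$ and $x_b=\{i,a\}$. By Lemma 3(2), both its nodes are saturated for $i$. A *butterfly* consists of a center and two disjoint wings at the center, with the center linking to one node of each wing. Following [5], define three families:

- $\mathcal R$: disjoint unions of rings;
- $\mathcal K_{3,2}$: disjoint triangles together with one $2$-clique, each of whose nodes sends its second link to an arbitrary triangle node;
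- $\mathcal K_{3,\mathcal B}$: disjoint unions of one butterfly and any number of triangles.

**Theorem 5** ([5, Theorem 6]). *In $\Gamma(\mathcal V,\beta,\eta,2\cdot\mathbf 1)$:*

1. *$x$ is a strict Nash equilibrium if and only if $x\in\mathcal R$.*
2. *$x$ is a recursive Nash equilibrium if and only if $x\in\mathcal R\cup\mathcal K_{3,2}\cup\mathcal K_{3,\mathcal B}$.*

We start with the one local rule that the proof uses.

**Lemma 4.** *Let $x_j=\{i,k\}$. Then $h^i_j\ge h^i_k$. If moreover $x$ is a Nash equilibrium, $k\in x_i$, and $j\notin x_i$, then $j$ and both out-neighbors of $i$ are saturated for $i$.*

*Proof.* Subtracting $h^i_j=q(1+h^i_k)$ from $\theta=q(1+\theta)$ gives
$$\theta-h^i_j=q\,(\theta-h^i_k).$$
Hence $h^i_j\ge h^i_k$, with equality only if both equal $\theta$. Under the further hypotheses, both out-neighbors of $i$ score at least $h^i_j$. Since $k$ is one of them, equality holds, and all these scores equal $\theta$. ∎

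Next we check the three families. Put $\mathcal F=\mathcal K_{3,2}\cup\mathcal K_{3,\mathcal B}$.

**Lemma 5.** *The configurations in $\mathcal R$ are strict Nash equilibria. Those in $\mathcal F$ are non-strict Nash equilibria, and $\mathcal F$ is closed under steps.*

*Proof.* In a ring, the two neighbors of $i$ have the same positive score, by reflection. Every path to $i$ passes through one of them, so by Lemma 1 the remaining nodes score less. This settles $\mathcal R$. In $\mathcal F$ there are three kinds of player.

*A triangle node or a center $i$.* Her out-neighbors lie in wings at $i$, so her best responses are the pairs of saturated nodes, including her current action. By Lemma 3(1), there are further saturated nodes only if she is the center or both source nodes link to her. The saturated nodes then form two wings at $i$. Choosing a whole wing gives a graph in $\mathcal K_{3,2}$, and choosing one node of each gives a graph in $\mathcal K_{3,\mathcal B}$.

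*A source node.* Her partner is the only other node with positive score. She may keep that link and place the second anywhere, and the graph stays in $\mathcal K_{3,2}$.

*A butterfly node $i$ with wing partner $j$ and center $k$.* Lemma 4 gives $h^i_j\ge h^i_k>0$. The other wing reaches $i$ only through $k$, so its nodes score less than $k$ by Lemma 1. Nodes outside the butterfly score zero. Her current action $\{j,k\}$ is therefore her only best response.

Centers and source nodes have several best responses, so no configuration in $\mathcal F$ is strict. ∎

The next lemma carries the converse. It assumes nothing about the shape of the sinks.

**Lemma 6.** *A recursive configuration $x$ that has a source belongs to $\mathcal K_{3,2}$.*

*Proof.* Let $\mathcal S$ be a source. By $(*)$, a node with a link leaving $\mathcal S$ links to all other nodes of $\mathcal S$. Thus $\mathcal S$ is a single node or a $2$-clique. Nodes outside $\mathcal S$ score zero for the players in $\mathcal S$. So the links leaving $\mathcal S$ can be redirected by steps to arbitrary nodes outside $\mathcal S$. By Lemma 2, every configuration reached in this proof is an equilibrium.

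Fix $i\notin\mathcal S$ and $k\in x_i$, and note that $k\notin\mathcal S$.

- If $\mathcal S=\{s\}$, let $s$ link to $i$ and $k$. By Lemma 4, $k$ is saturated for $i$.
- If $\mathcal S$ is a $2$-clique, make it a wing at $i$. Player $i$ then declines a saturated node, so again $k$ is saturated for $i$.

By Lemma 3(1), both $k$ and its other out-neighbor $l$ link to $i$. These links start outside $\mathcal S$, so they were already present in $x$. Since $i$ and $k$ were arbitrary, the graph outside $\mathcal S$ is undirected, and each such set $\{i,k,l\}$ is a triangle.

It remains to exclude $\mathcal S=\{s\}$. Take a triangle $\{a,b,c\}$, let $s$ link to $a$ and $b$, and consider two further moves:

| | $x_a$ | $x_b$ | $x_c$ | $x_s$ |
|---|---|---|---|---|
| start | $b,c$ | $a,c$ | $a,b$ | $a,b$ |
| $a$ moves | $b,s$ | $a,c$ | $a,b$ | $a,b$ |
| $s$ moves | $b,s$ | $a,c$ | $a,b$ | $a,c$ |

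In the first row, $b$ and hence $s$ are saturated for $a$, so the first move is a step. In the second row, (1) gives $h^s_b-h^s_c=q(h^s_c-h^s_b)$. So $b$ and $c$ tie for $s$, and the second move is a step as well. In the last row, $x_s=\{c,a\}$, $a\in x_c$, and $s\notin x_c$. Lemma 4 says that $a$ is saturated for $c$, although $a$ does not link to $c$. This contradicts Lemma 3(1). ∎

*Proof of Theorem 5.* By Lemmas 5 and 2(2), all configurations in $\mathcal R\cup\mathcal F$ are recursive equilibria. Conversely, let $x\notin\mathcal R$ be recursive. We claim that a configuration $y$ with a source is reachable from $x$.

If $x$ has a source, take $y=x$. Otherwise, by Theorem 2(1), every component is a sink, and so has at least three nodes. An undirected graph of degree two is a union of rings, so some link is not reciprocated: say $x_j=\{i,k\}$ and $j\notin x_i$. Theorem 1(2), applied to player $j$, gives a path from $i$ to $j$ inside $\{i,k,j\}$. This path must be $(i,k,j)$.

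Write $x_i=\{k,l\}$. By Lemma 4, the nodes $j$, $k$, and $l$ are saturated for $i$, and so all three link to $i$. Moving $i$ to $\{j,k\}$ is therefore a step. In the resulting equilibrium $y$, the set $\{i,j,k\}$ is a triangle and $l$ links into it from outside. The component of $l$ is not a sink, so it is a source. This proves the claim.

By Lemmas 2(1) and 6, $y\in\mathcal K_{3,2}$. Since $x$ is recursive, it is reachable from $y$. As $\mathcal F$ is closed under steps, $x\in\mathcal F$. This proves the second statement. The first follows because strict equilibria are recursive and, by Lemma 5, the strict members of $\mathcal R\cup\mathcal F$ are those in $\mathcal R$. ∎

**Remark 1.** The second row of the table, viewed as a graph on four nodes, is a strongly connected Nash equilibrium. Players $a$ and $b$ link to saturated nodes. Each of $c$ and $s$ links to its only in-neighbor and to one of two tied nodes. This graph is neither a ring nor a butterfly, so the list of sink components in [5, Proposition 7(ii)] is incomplete for general equilibria. The graph is not recursive, and Theorem 5 is unaffected.

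**Example 1.** Let $m(x)=\max_i|\mathcal N_i^{-\infty}|$. For $\beta$ close to $1$, [5, Theorem 3] asserts that potential maximizers minimize $m$. For such $\beta$ and $n>d(d+1)$, [5, Theorem 4(ii)] asserts that they consist of isolated components of order $d+1$ or $d+2$.

Both statements fail for $n=8$ and $d=2$. Since $m(R_4\sqcup R_4)=4$, either one would force $m(x)\le4$ for a maximizer $x$. Maximizers are recursive, so Theorem 5 would give $x\cong R_4\sqcup R_4$. However, with $q=\beta/2$, the values of $D/(1-\beta)$ for $R_3$, $R_4$, and $R_5$ are $(1+q)^2$, $1+2q$, and $(1+q-q^2)^2$. Hence, for every $\beta\in(0,1)$,
$$D(R_3\sqcup R_5)=(1-\beta)^2(1+2q-q^3)^2<(1-\beta)^2(1+2q)^2=D(R_4\sqcup R_4).$$

The error lies in [5, Proposition 4], according to which the ratio of these two values would be unbounded as $\beta\to1$. In fact $D$ vanishes at $\beta=1$ to order equal to the multiplicity of the eigenvalue $1$ of $R$, which is the number of sinks. Thus, for any fixed out-degree profile and $\beta$ close enough to $1$, potential maximizers have the largest possible number of sinks.

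**Remark 2.** The tree weights displayed in the definition of $Z$ in [5] omit the factor $1/d_j$ of the transition probabilities they represent. For a homogeneous profile, reading them literally only rescales $Z$ and replaces $\beta$ by $d\beta/(1-\beta+d\beta)$. Theorem 3 and Example 1 hold under either reading.

## 6 Conclusion

The identity $(I-\beta R)\operatorname{adj}(I-\beta R)=DI$ yields the potential, the best response rule, and locality. For equal out-degrees, the bound $h^i_j\le\theta$ and its equality case identify the potential maximizers when $d+1$ divides $n$, and give the classifications for $d=1$ and $d=2$.

Lemma 3 holds for every $d$, but the proof of Lemma 6 uses the fact that a source has at most two nodes. We do not classify the recursive equilibria for $d\ge3$, nor the potential maximizers when $d+1$ does not divide $n$.
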